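# Fictitious domain formulations of elliptic interface problems with arbitrary contrast: a sharp stability threshold and a uniformly accurate filtered solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fictitious domain method with distributed Lagrange multipliers for an inclusion with constant coefficient $\beta_2$ in a medium with constant coefficient $\beta$. For multilinear elements and a uniformly meshed square or cube, we prove that the standard system is nonsingular for all background meshes if and only if $\beta_2/\beta\ge 5/21$. We then give an algorithm that needs no discrete stability. It uses the standard matrices, one further sparse matrix on the immersed mesh, and a polynomial filter. For smooth interfaces, regular data and elements of any degree $k$, it has order $k$ in the flux and order $k+1$ in $L^2$, and it costs $O(\log(1/h))$ solves with ordinary Laplace and mass matrices. In coefficient-weighted norms, the error constants and the number of solves are independent of $\beta_2/\beta\in(0,\infty)$ and of the ratio and relative position of the meshes. For Lipschitz interfaces, the standard matrices alone give order $1/2$ in the flux with the same uniformity. We assume a quasi-uniform immersed mesh, exact geometry and exact integration.

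## 1. Introduction

We consider a diffusion problem in a box $\Omega$, with coefficient $\beta_2$ in an inclusion $\Omega_2$ and $\beta$ outside it. The fictitious domain method with distributed Lagrange multipliers (FD-DLM) [3, 7] avoids fitting the mesh of $\Omega$ to the interface. It meshes $\Omega$ and $\Omega_2$ independently and couples the two discretizations through the system

$$
\begin{bmatrix}\mathsf A&0&\mathsf C^T\\0&\mathsf A_2&-\mathsf M\\ \mathsf C&-\mathsf M&0\end{bmatrix}
\begin{bmatrix}\mathsf u\\ \mathsf u_2\\ \lambda\end{bmatrix}
=\begin{bmatrix}\mathsf f\\ \mathsf g\\0\end{bmatrix}.\tag{1}
$$

Its main attraction is that $\mathsf A$ does not depend on the interface, so that any fast Poisson solver inverts it. The existing theory has three limitations.

The first concerns stability. The known proofs require $\beta_2>\beta$, or an immersed mesh that is sufficiently fine relative to the background mesh [3, 7]. Experiments in [1] indicate that the condition $\beta_2>\beta$ can be weakened. This question is recalled, and left open, in [4, 12].

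The second concerns solvers. Benzi, Feder, Heltai and Mugnaioni [4] introduced augmented Lagrangian preconditioners for (1). They proved a mesh-independent spectral bound for the ideal version, with a constant that depends on the coefficients. Feder [12] then obtained a contrast-robust block-diagonal preconditioner, for $\beta_2>\beta$ and under a condition on the mesh ratio.

The third concerns accuracy. The background mesh cannot resolve the kink of the solution, so the order in $H^1$ is in general at most $1/2$, whatever the degree. Regazzoni [20] proposed a formulation in which the extended solution belongs to $H^2$. Its most recent analysis, by Casella and Regazzoni for Dirichlet inclusions [9], needs a small mesh ratio and takes one discrete inf-sup condition as a hypothesis.

We prove two results.

* **Theorem 1** settles the stability question for multilinear elements on a uniformly meshed square or cube. The threshold is $\beta_2/\beta=5/21$. For every smaller contrast there are arbitrarily fine meshes, of comparable sizes, on which (1) is singular.
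* **Theorem 2** removes all three limitations for smooth interfaces. With $O(\log(1/h))$ solves involving only the unmodified Laplace and mass matrices, we obtain the optimal orders $k$ and $k+1$, uniformly in the contrast and in the mesh ratio. For Lipschitz interfaces we obtain order $1/2$ with the same uniformity, including on meshes where (1) is singular.

The algorithm approximates the solution of the differential problem. It does not compute the solution of (1). Its analysis assumes regular data, a quasi-uniform immersed mesh, exact geometry and exact integration.

Our starting point is the matrix $\mathsf{LA}_2$, with $\mathsf L=\mathsf M^{-1}\mathsf C\mathsf A^{-1}\mathsf C^T\mathsf M^{-1}$, which appears in [4] in a limit of the modified preconditioner. Up to a factor, it discretizes the operator of Poincaré's variational problem [16]. That operator has spectral gaps, in which the discretization can place spurious eigenvalues. We show that the exact solution has a negligible component along the harmful eigenvectors, so a polynomial filter can discard them. Once stability is no longer needed, the kink can be removed by any bounded and consistent correction.

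Several ingredients have antecedents. Local Taylor corrections were combined with fast Poisson solvers in the finite difference methods of Mayo and Li [18, 17]. A recent convergence analysis of interface-augmented finite differences, in which filtering also appears, is [23]. Our correction is built in the manner of Hestenes' reflection formula. Spectral cut-off for unstable discretizations is treated in [13], and convergence without a uniform inf-sup condition is shown for a mixed method in [6]. Our eigenvector estimate is of Davis–Kahan type [10]. Contrast-robust flux estimates are known for cut finite elements [8], whose stiffness matrix depends on the interface.

Section 2 describes the problem and its discretization, and Section 3 proves the threshold. Section 4 presents the algorithm and the main theorem. Sections 5 and 6 contain the spectral and error analyses, and Section 7 concludes. Two technical proofs are in Appendix A.

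## 2. Elliptic interface problem and fictitious domain approach

### 2.1. Notation

The norm and seminorm of $H^s(D)$ are $\|\cdot\|_{s,D}$ and $|\cdot|_{s,D}$. Matrices are set in sans serif, and $\nu$ denotes a spectral variable. We use the Hilbert space

$$
X=H^1(\Omega_2)/\mathbb R,\qquad \langle v,w\rangle=(\nabla v,\nabla w)_{\Omega_2},\qquad |v|=\langle v,v\rangle^{1/2}.
$$

Its harmonic elements form the orthogonal complement of $H_0^1(\Omega_2)$.

We write $a\lesssim b$ for $a\le Cb$. The constant may depend on the domains, on $k$, on the regularity constants of each mesh family, and on the fixed parameters of Section 4. It never depends on $\beta$, $\beta_2$, the mesh sizes, their ratio, or the relative position of the meshes.

### 2.2. Elliptic interface problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a box. Let $\Omega_2\Subset\Omega$ be a Lipschitz domain with connected boundary $\Gamma$ and outer normal $\mathbf n$, and put $\Omega_1=\Omega\setminus\overline\Omega_2$.

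**Problem 1.** Given constants $\beta,\beta_2>0$, $f\in L^2(\Omega)$ and $f_2\in L^2(\Omega_2)$, find $u\in H_0^1(\Omega)$ such that

$$
\beta(\nabla u,\nabla\phi)_\Omega+(\beta_2-\beta)\langle u,\phi\rangle=(f,\phi)_\Omega+(f_2-f,\phi)_{\Omega_2}\qquad\forall\phi\in H^1_0(\Omega).
$$

The values of $f$ in $\Omega_2$ do not affect $u$. After adding to $f$ a multiple of a fixed function in $C_c^\infty(\Omega_2)$, we may therefore assume $\int_{\Omega_2}(f_2-f)=0$.

Let $G$ be the inverse of the Dirichlet Laplacian $-\Delta$ on $\Omega$. By odd reflection, $G$ is bounded from $L^2(\Omega)$ to $H^2(\Omega)$. For the same reason, it is bounded from $H^{s-1}(\Omega)$ to $H^{s+1}(\Omega)$ on functions supported in $\overline\Omega_2$, for every integer $s\ge1$.

### 2.3. Finite element discretization

Let $V_h\subset H_0^1(\Omega)$ and $V_{2,h}\subset H^1(\Omega_2)$ be Lagrange spaces of degree $k\ge1$ on independent shape-regular meshes of sizes $h_\Omega$ and $h_{\Omega_2}$. The multiplier space is $V_{2,h}$. The immersed mesh is quasi-uniform and covers $\Omega_2$ exactly, with regular curved cells where needed [5]. Set

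$$
h=\max\{h_\Omega,h_{\Omega_2}\},\qquad X_h=V_{2,h}/\mathbb R,\qquad V_{2,h}^0=V_{2,h}\cap H_0^1(\Omega_2).
$$

We denote by $\Pi_\Omega$ and $\Pi$ the Ritz projections onto $V_h$ and $X_h$. We denote by $Q$ the $L^2(\Omega_2)$-projection onto $V_{2,h}$, and by $I_h$ the nodal interpolant onto $V_{2,h}$. Besides local inverse inequalities on the immersed mesh, we use the standard estimates

$$
|\phi-\Pi_\Omega\phi|_{1,\Omega}\lesssim h_\Omega^{r}\|\phi\|_{r+1,\Omega},\qquad
h_{\Omega_2}^{-1}\|v-Qv\|_{0,\Omega_2}+|v-Qv|\lesssim h_{\Omega_2}^{r}\|v\|_{r+1,\Omega_2}\tag{2}
$$

for real $0\le r\le k$. On each immersed cell $K$ and for integers $1\le r\le k$,

$$
h_{\Omega_2}^{d/2-1}\|v-I_hv\|_{L^\infty(K)}+|v-I_hv|_{1,K}\lesssim h_{\Omega_2}^r\|v\|_{r+1,K}.\tag{3}
$$

Functions in $H_0^1(\Omega_2)$ are approximated in $V_{2,h}^0$ with the orders in (2). Since $Q$ preserves constants and $I-Q$ is a projection, (2) also gives

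$$
|Qv|\lesssim|v|,\qquad \|v-Qv\|_{0,\Omega_2}\lesssim h\,|v-Qv|.\tag{4}
$$

Let $\mathsf K$ and $\mathsf K_2$ be the Laplace stiffness matrices of $V_h$ and $V_{2,h}$. Let $\mathsf M$ be the mass matrix of $V_{2,h}$, and $\mathsf C$ the matrix of $L^2(\Omega_2)$ products of the two bases. In (1), $\mathsf A=\beta\mathsf K$ and $\mathsf A_2=(\beta_2-\beta)\mathsf K_2$. The matrix $\mathsf P=\mathsf M^{-1}\mathsf C$ represents $Q$ on $V_h$.

Eliminating $\mathsf u_2$ and $\lambda$ shows that (1) is singular exactly when the form

$$
a_h(\phi,\psi)=\beta(\nabla\phi,\nabla\psi)_\Omega+(\beta_2-\beta)\langle Q\phi,Q\psi\rangle
$$

is degenerate on $V_h$. Uniform coercivity of $a_h$ is the usual condition of ellipticity on the discrete kernel.

## 3. Stability threshold of the standard formulation

In this section $\Omega_2$ is a square or cube with sides parallel to those of $\Omega$. It is divided into $J^d$ equal cells of side $h_{\Omega_2}$, and $V_{2,h}$ consists of continuous multilinear ($\mathcal Q^1$) elements.

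**Lemma 1 (Sharp $H^1$ bound for $Q$).** *Rescale so that $\Omega_2=(0,J)^d$.*

*(a) There is $\kappa_J<21/16$ such that $|Qv|^2\le\kappa_J|v|^2$ for all $v\in H^1(\Omega_2)$.*

*(b) For each $\kappa<21/16$ there are $J_0$ and $v\in C_c^\infty((0,J_0)^d)$ such that $|Qv|^2>\kappa|v|^2$ for all $J\ge J_0$.*

*Proof.* We begin in one dimension, with $\|\cdot\|$ the norm of $L^2(0,J)$. Let $\mathcal S$ be the $J$-dimensional space of $C^1$ quadratic splines that vanish at $0$ and $J$. For $\Psi\in\mathcal S$, let $\overline\Psi$ be its cellwise mean. Since $\Psi'$ is continuous and piecewise linear, integration by parts gives

$$
((Qv)',\overline\Psi)=((Qv)',\Psi)=-(v,\Psi')=(v',\Psi).\tag{5}
$$

The odd $2J$-periodic extension of $\Psi$ is again a $C^1$ spline, which we expand in quadratic B-splines. The cell means have the stencil $(1,4,1)/6$, and the Gram matrix has the stencil $(1,26,66,26,1)/120$. At the frequency $\theta$, with $t=\cos\theta$, the forms $\|\overline\Psi\|^2$ and $\|\Psi\|^2$ therefore have the symbols $(2+t)^2/9$ and $(16+13t+t^2)/30$. These satisfy

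$$
\frac{21}{16}\,\frac{(2+t)^2}{9}-\frac{16+13t+t^2}{30}=\frac{(2+3t)^2}{80}.\tag{6}
$$

The frequencies are $\theta=\pi j/J$. Since $2\cos(\pi j/J)$ is an algebraic integer, $t\ne-2/3$. Hence $\|\Psi\|^2\le\kappa_J\|\overline\Psi\|^2$ for some $\kappa_J<21/16$.

In particular, $\Psi\mapsto\overline\Psi$ is a bijection from $\mathcal S$ onto the piecewise constants. Choosing $\overline\Psi=(Qv)'$ in (5) proves (a) in one dimension. In higher dimension, $Q$ is a tensor product of one-dimensional projections, each an $L^2$ contraction. The same bound then holds for each partial derivative.

For (b), let $\cos\theta_0=-2/3$. Put $e_j=\cos(j\theta_0)$ for $|j|\le L$ and $e_j=0$ otherwise. Let $\Psi$ be the spline on $\mathbb R$ with coefficients $e_j-e_{j-1}$. By (6), $\|\Psi\|^2/\|\overline\Psi\|^2\to21/16$ as $L\to\infty$.

The coefficients sum to zero, so $\Psi=v'$ with $v$ compactly supported. After an integer translation, its support lies in $(0,J_0)$ for some $J_0$. For every $J\ge J_0$, (5) gives

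$$
\frac{\|(Qv)'\|^2}{\|v'\|^2}\ge\frac{\|\Psi\|^2}{\|\overline\Psi\|^2}.
$$

In higher dimension, multiply $v$ by wide hat functions of the remaining variables, with breakpoints at grid nodes. The one-dimensional projections reproduce these factors, and the relative contribution of their derivatives tends to zero as their width grows. Finally, (a) allows us to replace $v$ by a smooth approximation, uniformly in $J$. ∎

**Theorem 1 (Exact threshold).** *In the setting of this section, the following hold.*

*(i) If $\beta_2/\beta\ge5/21$, then (1) is nonsingular for every $J$ and every finite-dimensional $V_h\subset H^1_0(\Omega)$. Moreover,*

$$
a_h(\phi,\phi)\ge\min\Big\{\beta,\frac{21\beta_2-5\beta}{16}\Big\}\,|\phi|_{1,\Omega}^2\qquad\forall\phi\in V_h .
$$

*(ii) If $0<\beta_2/\beta<5/21$, there are $J_0$ and $c>0$, depending only on the contrast and the domains, with the following property. For every $J\ge J_0$, system (1) is singular for the $\mathcal Q^1$ space on some tensor-product background grid whose steps all lie in $[c\,h_{\Omega_2},h_{\Omega_2}]$.*

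*Proof.* Part (i) is clear for $\beta_2\ge\beta$. For $\beta_2<\beta$, Lemma 1(a) gives

$$
a_h(\phi,\phi)\ge\big(\beta-(\beta-\beta_2)\kappa_J\big)|\phi|^2_{1,\Omega},
$$

and both claims follow from $\kappa_J<21/16$.

For (ii), put

$$
\kappa_*=\frac{\beta}{\beta-\beta_2}\in\Big(1,\frac{21}{16}\Big),\qquad \kappa(V_h)=\max_{0\ne\phi\in V_h}\frac{|Q\phi|^2}{|\phi|^2_{1,\Omega}}.
$$

If $\kappa(V_h)=\kappa_*$, then $a_h$ is degenerate. We construct two grids for which $\kappa(V_h)$ lies on opposite sides of $\kappa_*$. Along a side of $\Omega$ of length $\ell$, both have $\lceil \rho\,\ell/h_{\Omega_2}\rceil$ intervals, where $\rho\ge4$ is to be fixed.

The first grid is uniform. Take $v$ from Lemma 1(b) for some $\kappa\in(\kappa_*,21/16)$, and scale it back to $\Omega_2$. Its background interpolant has relative error $O(1/\rho)$ in the $H^1$ seminorm, uniformly in $J$. By Lemma 1(a), $\kappa(V_h)>\kappa_*$ for a sufficiently large $\rho$ that does not depend on $J$.

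The second grid uses, in each direction, the $J$ intervals of the immersed grid. The remaining intervals are shared as evenly as possible between the two outer segments, and are uniform in each. Here $Q\phi=\phi$ in $\Omega_2$, so $\kappa(V_h)\le1$.

The steps of both grids lie in $[c\,h_{\Omega_2},h_{\Omega_2}]$, with $c$ independent of $J$. Move the nodes linearly from one grid to the other. The steps remain in this range, and $\mathsf K$ and $\mathsf C$ vary continuously. Hence $\kappa(V_h)$ varies continuously and takes the value $\kappa_*$. ∎

## 4. Filtered fictitious domain solver

We return to general inclusions and treat two cases together.

* **Smooth case.** $\Gamma$ is of class $C^\infty$, and $k\ge1$ is arbitrary. The admissible indices are $s=1,\dots,k$, and $Z_s=H^{s+1}(\Omega_2)/\mathbb R$.
* **Lipschitz case.** We take $k=1$. The only admissible index is $s=1/2$, and $Z_{1/2}=\{v\in X:\Delta v\in L^2(\Omega_2),\ \partial_{\mathbf n}v\in L^2(\Gamma)\}$, with the graph norm.

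In both cases $Y_s$ is the subspace of harmonic elements of $Z_s$. We assume that

$$
\mathcal F:=\|Gf\|_{k+1,\Omega}+\|f_2\|_{k-1,\Omega_2}<\infty .
$$

For $k=1$ this holds for all square-integrable data.

### 4.1. Reduction to harmonic functions

Define $E:X\to H_0^1(\Omega)$ and $T$ by

$$
(\nabla Ev,\nabla\phi)_\Omega=\langle v,\phi\rangle\quad\forall\phi\in H^1_0(\Omega),\qquad Tv=(Ev)|_{\Omega_2}.
$$

Then $|Ev|_{1,\Omega}\le|v|$, the operator $T$ is self-adjoint on $X$, and $v-Tv$ is harmonic. Extending functions by zero, we also have

$$
Ev=v\qquad\forall v\in H_0^1(\Omega_2).\tag{7}
$$

The contrast enters through

$$
\vartheta=\frac{\beta_2-\beta}{\beta_2+\beta}\in(-1,1),\qquad S=\frac{1+\vartheta}{2}I-\vartheta(I-T)=\frac12I+\vartheta\Big(T-\frac12I\Big).
$$

Let $u_0=Gf$. Let $y\in X$ solve $-\Delta y=f_2-f$ with $\partial_{\mathbf n}y=0$, and let $w\in H_0^1(\Omega_2)$ solve $-\Delta w=f_2$. The function

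$$
b=u_0+Ty-w
$$

is harmonic in $\Omega_2$. None of these four functions depends on $\beta$ or $\beta_2$.

**Lemma 2 (Representation).** *There is a harmonic $z$ with zero mean such that $Sz=b$ in $X$ and, with $\xi=y-\vartheta z$,*

$$
u=\frac{u_0+E\xi}{\beta}\ \text{ in }\Omega_1,\qquad u=\frac{w}{\beta_2}+\frac{z}{\beta+\beta_2}+c\ \text{ in }\Omega_2 .
$$

*Here $c$ is the mean of $(u_0+T\xi-w)/\beta$ over $\Omega_2$.*

*Proof.* Problem 1 says that $\beta u+(\beta_2-\beta)Eu=u_0+Ey$. The function $U=u-w/\beta_2$ is harmonic in $\Omega_2$. Write $U=z/(\beta+\beta_2)+c$ there, with $z$ of zero mean. By (7),

$$
\beta U+\vartheta Ez=u_0+Ey-w\quad\text{in }\Omega .
$$

Restrict this identity to $\Omega_1$ and to $\Omega_2$, and use $\beta/(\beta+\beta_2)=(1-\vartheta)/2$. ∎

### 4.2. Removing the kink

By (7), the values of $Ev$ in $\Omega_1$ depend only on the trace of $v$. We shall replace $v$ by a function $Nv$ with the same trace, chosen so that $ENv$ is smooth across $\Gamma$. In the Lipschitz case we simply take $N=N_h=I$.

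In the smooth case, let $t$ be the distance to $\Gamma$. In a collar $0\le t\le t_0$ of $\overline\Omega_2$, write $\mathbf x=\mathbf p-t\,\mathbf n(\mathbf p)$ with $\mathbf p\in\Gamma$. In these coordinates $\Delta=\partial_t^2+\alpha\,\partial_t+\Delta_t$, where $\alpha$ is smooth and $\Delta_t$ is a tangential operator of order two. Define differential operators on $\Gamma$ by $D_0=I$, $D_1=0$ and

$$
D_{j+2}=-\sum_{i=0}^j\binom ji\Big[(\partial_t^{j-i}\alpha)|_{t=0}\,D_{i+1}+(\partial_t^{j-i}\Delta_t)|_{t=0}\,D_i\Big].\tag{8}
$$

The order of $D_j$ is at most $j$. The formal series $\sum_j t^jD_jg/j!$ solves Laplace's equation with Cauchy data $(g,0)$.

Fix points $\mathbf a_i$, of length at most $1/2$, that are unisolvent for polynomials of total degree $k$. Let $\pi_{\mathbf x}v$ be the polynomial that interpolates $v$ at the points $\mathbf x+t\mathbf a_i\in\Omega_2$. Fix a smooth cut-off $\chi$, equal to $1$ near $0$ and supported in $[0,t_0)$. Set

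$$
Nv(\mathbf x)=(1-\chi(t))\,v(\mathbf x)+\chi(t)\sum_{j=0}^k\frac{t^j}{j!}\,D_j\big(\pi_{\mathbf x}v|_\Gamma\big)(\mathbf p),\qquad N_h=I_hN|_{V_{2,h}},\tag{9}
$$

with $Nv=v$ on $\Gamma$. For $k=1$ the sum is a linear extrapolation of $v$ to the closest point of $\Gamma$. The matrix $\mathsf N$ of $N_h$ has a bounded number of entries per row and does not involve the background mesh.

**Lemma 3 (Properties of $N$).** *In the smooth case, let $s$ be admissible.*

*(a) $N$ and $N_h$ preserve constants and boundary values, and $N$ is bounded on $H^{s+1}(\Omega_2)$.*

*(b) For $v\in Z_s$ we have $\partial_{\mathbf n}Nv=0$ and $\Delta Nv\in H_0^{s-1}(\Omega_2)$. Consequently $\|ENv\|_{s+1,\Omega}\lesssim\|v\|_{Z_s}$.*

*(c) For $v\in Z_s$ and $v_h\in X_h$, we have $|N_hv_h-Nv|\lesssim|v_h-v|+h^s\|v\|_{Z_s}$.*

The proof is in Appendix A. In the Lipschitz case (a) and (c) are trivial.

Define $E_h:X_h\to V_h$ and $T_h:X_h\to V_{2,h}$ by

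$$
(\nabla E_hv,\nabla\phi)_\Omega=\langle v,Q\phi\rangle\quad\forall\phi\in V_h,\qquad T_hv=QE_hN_hv+(v-N_hv).
$$

The second formula imitates the identity $Tv=ENv+(v-Nv)$, which follows from (7). With $N_h^*$ the adjoint of $N_h$ in $X_h$, put

$$
S_h=\frac{1+\vartheta}{2}I-\vartheta N_h^*(I-T_h)=\frac{1+\vartheta}{2}I-\vartheta N_h^*(I-QE_h)N_h.
$$

Since $\langle QE_hv,v'\rangle=(\nabla E_hv,\nabla E_hv')_\Omega$, the operator $S_h$ is self-adjoint. By (4) and Lemma 3(c) with $v=0$, we can fix $R\ge1$, independent of the meshes and of $\vartheta$, such that $\|S_h\|\le R$.

Modulo constants, the matrix of $S_h$ is

$$
\mathsf S=\frac{1+\vartheta}{2}\,\mathsf I-\vartheta\,\mathsf K_2^{+}\mathsf N^T\mathsf K_2\big(\mathsf I-\mathsf P\mathsf K^{-1}\mathsf P^T\mathsf K_2\big)\mathsf N,\tag{10}
$$

where $\mathsf K_2^+$ denotes a Neumann solve. For $\mathsf N=\mathsf I$, this is $\frac{\beta}{\beta+\beta_2}(\mathsf I+\mathsf{LA}_2)$. We make no assumption on the definiteness or invertibility of $S_h$.

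### 4.3. The polynomial filter

Let $0<\omega\le1/2$, and let $m$ be the smallest odd integer with $m\ge2R/\omega$. The formula

$$
q(R\sin\theta)=1-\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2
$$

defines a polynomial $q$ of degree $2(m-1)$ with $q(0)=0$. We compose it with the Bernstein polynomial of a step function, which is a standard amplification device:

$$
r_n(\nu)=\sum_{0\le j\le n/2}\binom nj q(\nu)^j(1-q(\nu))^{n-j},\qquad p_n(\nu)=\frac{1-r_n(\nu)}{\nu}.
$$

Since $r_n(0)=1$, the function $p_n$ is a polynomial of degree less than $2mn$. The next lemma is proved in Appendix A.

**Lemma 4 (Filter bounds).** *On $[-R,R]$ we have $0\le r_n\le1$ and $|p_n|\le3/\omega$. For $\omega\le|\nu|\le R$ we have $r_n(\nu)\le e^{-n/8}$.*

### 4.4. The algorithm

1. Compute the Galerkin approximations $u_{0,h}\in V_h$, $y_h\in X_h$ and $w_h\in V_{2,h}^0$ of $u_0$, $y$ and $w$.
2. Set $b_h=N_h^*(Qu_{0,h}+T_hy_h-w_h)$ and $\hat z_h=p_n(S_h)b_h$.
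3. Let $z_h$ be the discrete harmonic function with the boundary values of $\hat z_h$, shifted to have zero mean. Set $\xi_h=y_h-\vartheta z_h$.
4. With $c_h$ the mean of $(u_{0,h}+T_h\xi_h-w_h)/\beta$ over $\Omega_2$, return

$$
u_h=\frac{u_{0,h}+E_hN_h\xi_h}{\beta},\qquad u_{2,h}=\frac{w_h}{\beta_2}+\frac{z_h}{\beta+\beta_2}+c_h .
$$

The function $u_h$ satisfies the first block row of (1), with the distributed multiplier $\lambda=-\mathsf M^{-1}\mathsf K_2\mathsf N\xi_h$.

**Theorem 2 (Convergence uniform in contrast and mesh ratio).** *There is $\omega_0\in(0,1/2]$, depending only on $\Omega$ and $\Omega_2$, with the following property. Fix $0<\omega<\omega_0$, and let $h\le1/2$ and $n\ge8(k+1)\log(1/h)$. Then the following estimates hold for all $\beta,\beta_2>0$ and all pairs of meshes as in Section 2.3.*

*(i) In the smooth case,*

$$
\beta\,|u-u_h|_{1,\Omega_1}+\beta_2\,|u-u_{2,h}|_{1,\Omega_2}\lesssim h^k\mathcal F,\tag{11}
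$$

$$
\beta\,\|u-u_h\|_{0,\Omega_1}+\min\{\beta,\beta_2\}\,\|u-u_{2,h}\|_{0,\Omega_2}\lesssim h^{k+1}\mathcal F.\tag{12}
$$

*(ii) In the Lipschitz case, (11) holds with $h^{1/2}$ in place of $h^k$.*

*With the smallest admissible $n$, the algorithm uses $O\big((R/\omega)\log(1/h)\big)$ solves with Laplace and mass matrices.*

The count follows from (10). Each product with $\mathsf S$ takes one solve with $\mathsf K$, one with $\mathsf K_2$ and two with $\mathsf M$. The remaining steps take a fixed number of solves. The error bounds are proved in Section 6.

**Remark 1 (Several contrasts).** The vector $b_h$ and the operator $N_h^*(I-T_h)$ do not depend on the coefficients. A single Krylov space of dimension $O(\log(1/h))$ therefore contains $\hat z_h$ for all contrasts at once.

## 5. Spectral analysis

### 5.1. The continuous operator

We use the following published results. Let $\mathcal K^*$ be the adjoint double layer operator of the free-space Laplacian on $\Gamma$.

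* **(P1)** $\mathcal K^*$ is bounded on $L^2(\Gamma)$, and the single layer potential with density $\sigma$ has interior normal derivative $(\frac12I+\mathcal K^*)\sigma$. For real $|\mu|\ge1/2$, the operator $\mu I+\mathcal K^*$ is invertible on the functions of zero mean in $L^2(\Gamma)$. See [22, 11] and [2, Ch. 2].
* **(P2)** $Z_{1/2}$ embeds continuously in $H^{3/2}(\Omega_2)/\mathbb R$ [14, 15]. If $w\in H_0^1(\Omega_2)$ and $\Delta w\in L^2(\Omega_2)$, then $\|w\|_{Z_{1/2}}\lesssim\|\Delta w\|_{0,\Omega_2}$ [19, Thm. 4.24].
* **(P3)** If $\Gamma$ is smooth, $\mathcal K^*$ is compact on every $H^r(\Gamma)$ [21, Ch. 7], and the Dirichlet and Neumann problems in $\Omega_2$ have full elliptic regularity.

The operator $T$ is bounded on $Z_s$. In the smooth case this follows from $Tv=ENv+v-Nv$ and Lemma 3. In the Lipschitz case, Green's formula writes $Ev$ as the sum of an $H^2$ function and a single layer potential with density $\partial_{\mathbf n}v$, so (P1) applies. Since $\Delta Tv=\Delta v$, we also have $TY_s\subset Y_s$ and $(I-T)Z_s\subset Y_s$.

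**Lemma 5 (Spectral gap).** *(a) There is $\delta\in(0,1/2]$ such that*

$$
\delta|v|^2\le\langle Tv,v\rangle\le(1-\delta)|v|^2\qquad\text{for all harmonic }v\in X.
$$

*(b) For every $\vartheta\in[-1,1]$ and every admissible $s$, the operator $S$ is invertible on $Y_s$. There is $\omega_0\in(0,1/2]$ such that*

$$
\sup_{|\vartheta|\le1}\ \sum_{j\ge0}\omega^j\,\|S^{-j-1}\|_{Y_s\to Y_s}<\infty\qquad\text{for }0<\omega<\omega_0.\tag{13}
$$

*In the smooth case one can take $\omega_0=\delta$.*

*Proof.* Part (a) is Poincaré's classical inequality [16], whose short proof we include. We have

$$
\langle Tv,v\rangle=\sup_{0\ne\phi\in H_0^1(\Omega)}\frac{\langle v,\phi\rangle^2}{|\phi|_{1,\Omega}^2}.
$$

For the lower bound, take as $\phi$ a bounded extension of the zero-mean representative of $v$. For the upper bound, let $\phi^H$ be the harmonic function in $\Omega_2$ with the trace of $\phi$. Then $|\phi^H|\le|\phi|$, and $|\phi^H|^2\le C|\phi|^2_{1,\Omega_1}$ by the trace theorem. Hence $|\phi^H|^2\le\frac{C}{1+C}|\phi|_{1,\Omega}^2$. It remains to note that $\langle v,\phi\rangle=\langle v,\phi^H\rangle$.

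For (b), the map $v\mapsto\sigma=\partial_{\mathbf n}v$ identifies $Y_s$ with the functions of zero mean in $H^{s-1/2}(\Gamma)$. The function $Ev$ is the single layer potential of $\sigma$ built with the Green function of $\Omega$. This Green function differs from the free-space one by a smooth kernel. Thus $S$ corresponds to $\frac12I+\vartheta\mathcal K^*$ plus a compact operator.

By (P1) or (P3), $S$ is Fredholm of index zero on $Y_s$. By (a), $\langle Sv,v\rangle\ge\delta|v|^2$ for harmonic $v$. Hence $S$ is injective, and therefore invertible, on $Y_s$. Its inverse depends continuously on $\vartheta\in[-1,1]$.

In the Lipschitz case, take $\omega_0=1/\max_\vartheta\|S^{-1}\|_{Y_s\to Y_s}$. Then (13) is dominated by a geometric series, and the value $\vartheta=0$ shows that $\omega_0\le1/2$.

In the smooth case, $S-\frac12I$ is compact on $Y_s$. The same argument then shows that $S-\zeta I$ is invertible for all complex $|\zeta|<\delta$. Given $\omega<\omega'<\delta$, the inverse is uniformly bounded for $|\zeta|\le\omega'$ and $|\vartheta|\le1$. Cauchy's estimates give $\|S^{-j-1}\|_{Y_s\to Y_s}\lesssim(\omega')^{-j}$, which proves (13). ∎

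### 5.2. Consistency

**Lemma 6 (Consistency).** *Let $s$ be admissible, $v\in Z_s$, $v_h\in X_h$, and $\eta=|v_h-v|+h^s\|v\|_{Z_s}$. Then:*

*(a) $|E_hN_hv_h-ENv|_{1,\Omega}+|T_hv_h-Tv|\lesssim\eta$;*

*(b) $|N_h^*v_h-v|\lesssim\eta$ if $v$ is harmonic;*

*(c) $|S_hv_h-Sv|\lesssim\eta$.*

*Proof.* Put $g=Nv$ and $g_h=N_hv_h$, so that $|g_h-g|\lesssim\eta$. We first show that

$$
|\langle g,\phi-Q\phi\rangle|\lesssim h^s\|v\|_{Z_s}\,|\phi-Q\phi|\qquad\forall\phi\in H^1(\Omega_2),\tag{14}
$$

$$
|Eg-\Pi_\Omega Eg|_{1,\Omega}+|Eg-QEg|\lesssim h^s\|v\|_{Z_s}.\tag{15}
$$

In the smooth case, $\partial_{\mathbf n}g=0$ gives

$$
\langle g,\phi-Q\phi\rangle=-(\Delta g-Q\Delta g,\phi-Q\phi)_{\Omega_2},
$$

and (14) follows from (2) and (4). Estimate (15) follows from (2) and Lemma 3(b).

In the Lipschitz case, Green's formula and the multiplicative trace inequality give

$$
|\langle g,\psi\rangle|\lesssim\|g\|_{Z_{1/2}}\,\|\psi\|_{0,\Omega_2}^{1/2}\,\|\psi\|_{1,\Omega_2}^{1/2}.
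$$

Taking $\psi=\phi-Q\phi$ and using (4) proves (14). Now take $\psi=Eg-\Pi_\Omega Eg$. Then $|\psi|_{1,\Omega}^2=\langle g,\psi\rangle$, and $\|\psi\|_{0,\Omega}\lesssim h|\psi|_{1,\Omega}$ by the Aubin–Nitsche argument. This bounds the first term in (15). The second is bounded by (2), because $Tg\in Z_{1/2}$ and (P2) applies.

In both cases, let $e=E_hg_h-Eg_h$. By the definitions and (14),

$$
|(\nabla e,\nabla\phi)_\Omega|=|\langle g_h,Q\phi-\phi\rangle|\lesssim\eta\,|\phi-Q\phi|\qquad\forall\phi\in V_h.\tag{16}
$$

Hence $|\Pi_\Omega e|_{1,\Omega}\lesssim\eta$. Moreover, $e-\Pi_\Omega e=-(I-\Pi_\Omega)Eg_h$ is $O(\eta)$ by (15). Using (4) and (15) once more, we obtain

$$
|e|_{1,\Omega}+|E_hg_h-Eg|_{1,\Omega}+|QE_hg_h-Eg|\lesssim\eta.\tag{17}
$$

Since $T_hv_h-Tv=(QE_hg_h-Eg)+(v_h-v)-(g_h-g)$, this proves (a).

For $\psi_h\in X_h$ we have $N_h\psi_h-\psi_h\in H_0^1(\Omega_2)$. If $v$ is harmonic, it follows that

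$$
\langle N_h^*v_h-v,\psi_h\rangle=\langle v_h-v,N_h\psi_h\rangle.\tag{18}
$$

Thus $|N_h^*v_h-\Pi v|\lesssim|v_h-v|$. Together with $|v-\Pi v|\lesssim h^s\|v\|_{Z_s}$, this proves (b).

Finally, (c) follows from (a) and from (b) applied to $(I-T)v\in Y_s$ and $(I-T_h)v_h$. ∎

### 5.3. Spurious eigenvalues

Fix $0<\omega<\omega_0$. Let $\Theta_h$ be the orthogonal projection onto the eigenvectors of $S_h$ with eigenvalues in $(-\omega,\omega)$. The next result does not depend on how many such eigenvalues there are, or on how close they are to zero.

**Proposition 1 (Convergence without stability).** *Let $s$ be admissible, $v\in Y_s$ and $g_h\in X_h$. Then*

$$
|\Theta_h\Pi v|\lesssim h^s\|v\|_{Z_s},\tag{19}
$$

$$
|v-p_n(S_h)g_h|\lesssim|Sv-g_h|+(h^s+e^{-n/8})\|v\|_{Z_s}.\tag{20}
$$

*Proof.* Let $v_j=S^{-j}v\in Y_s$. Lemma 6(c) gives

$$
|\Pi v_j-S_h\Pi v_{j+1}|\le C_0h^s\|v_{j+1}\|_{Z_s}.
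$$

The projection $\Theta_h$ commutes with $S_h$, and $\|S_h\Theta_h\|\le\omega$. Therefore

$$
|\Theta_h\Pi v_j|\le\omega\,|\Theta_h\Pi v_{j+1}|+C_0h^s\|v_{j+1}\|_{Z_s}.
$$

We iterate this inequality. By (13), the remainder $\omega^j|\Theta_h\Pi v_j|$ tends to zero, and

$$
|\Theta_h\Pi v|\le C_0h^s\sum_{j\ge0}\omega^j\|v_{j+1}\|_{Z_s}\lesssim h^s\|v\|_{Z_s}.
$$

This is (19). Next, $1=r_n(\nu)+\nu p_n(\nu)$ gives

$$
\Pi v-p_n(S_h)g_h=r_n(S_h)\Pi v+p_n(S_h)(S_h\Pi v-g_h).\tag{21}
$$

By Lemma 4, the first term has norm at most $|\Theta_h\Pi v|+e^{-n/8}|v|$. The second has norm at most $(3/\omega)|S_h\Pi v-g_h|$. Now (19) and Lemma 6(c) give (20). ∎

## 6. Error analysis

By linearity we may assume $\mathcal F=1$. The choice of $n$ gives $e^{-n/8}\le h^{k+1}$.

### 6.1. Flux estimates

Let $s=k$ in the smooth case and $s=1/2$ in the Lipschitz case. By (P2) or (P3), the functions $u_0$, $y$ and $w$ are bounded in $Z_s$. Hence $b$ is bounded in $Y_s$. Since $S$ is injective on harmonic functions, $z=S^{-1}b$. By Lemma 5, $z$ and $\xi$ are bounded in $Z_s$, uniformly in $\vartheta$.

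The three Galerkin errors in Step 1 are $O(h^s)$. Parts (a) and (b) of Lemma 6 then give $|b-b_h|\lesssim h^s$, and (20) gives $|z-\hat z_h|\lesssim h^s$.

Modulo constants, $z_h-\hat z_h\in V^0_{2,h}$, while $z-z_h$ is orthogonal to $V_{2,h}^0$. Consequently

$$
|z-z_h|\le|z-\hat z_h|\lesssim h^s,\qquad|\xi-\xi_h|\lesssim h^s.\tag{22}
$$

By Lemma 2 and (7), $\beta u=u_0+EN\xi$ in $\Omega_1$. Lemma 6(a) therefore yields

$$
\beta|u-u_h|_{1,\Omega_1}\le|u_0-u_{0,h}|_{1,\Omega}+|EN\xi-E_hN_h\xi_h|_{1,\Omega}\lesssim h^s .
$$

In $\Omega_2$, Lemma 2 yields

$$
\beta_2|u-u_{2,h}|\le|w-w_h|+|z-z_h|\lesssim h^s .
$$

This proves (11) and part (ii) of Theorem 2.

### 6.2. Estimate in $L^2$

We now consider only the smooth case. For $v\in X$, set

$$
\|v\|_*=\sup\{\langle v,\psi\rangle:\ \|\psi\|_{2,\Omega_2}\le1\}.
$$

Let $\bar v$ be the mean of $v$. Regularity of the Neumann problem and the identity $(Ev,\phi)_\Omega=\langle v,G\phi\rangle$ give

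$$
\|v-\bar v\|_{0,\Omega_2}+\|Ev\|_{0,\Omega}\lesssim\|v\|_*.\tag{23}
$$

**Lemma 7 (Consistency in weaker norms).** *Let $v$, $v_h$ and $\eta$ be as in Lemma 6, with $s=k$. Then:*

*(a) $\|E_hN_hv_h-Ev\|_{0,\Omega_1}+\|T_hv_h-Tv\|_{0,\Omega_2}\lesssim h\eta+\|v_h-v\|_*$;*

*(b) if $v$ is harmonic, $\|N_h^*v_h-v\|_*\lesssim h\eta+\|v_h-v\|_{0,\Omega_2}$, for any representatives of $v_h$ and $v$.*

*Proof.* We keep the notation $g_h$ and $e$ from the proof of Lemma 6. Let $\phi=Ge$ and $\phi_h=\Pi_\Omega\phi$. By (16), (17), (2) and (4),

$$
\|e\|^2_{0,\Omega}=(\nabla e,\nabla\phi)_\Omega\lesssim\eta\,\big(|\phi-\phi_h|_{1,\Omega}+|\phi_h-Q\phi_h|\big)\lesssim h\eta\,\|e\|_{0,\Omega}.
$$

By (7), $Ev_h=Eg_h+v_h-g_h$. Hence

$$
E_hg_h-Ev=e+E(v_h-v)\quad\text{in }\Omega_1,
$$

$$
T_hv_h-Tv=(Q-I)E_hg_h+e+E(v_h-v)\quad\text{in }\Omega_2 .
$$

By (4) and (17), $\|(Q-I)E_hg_h\|_{0,\Omega_2}\lesssim h\eta$. Together with (23), this proves (a).

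For (b), let $\|\psi\|_{2,\Omega_2}\le1$. By (18) and $\partial_{\mathbf n}N\psi=0$,

$$
\langle N_h^*v_h-v,\psi\rangle=\langle N_h^*v_h-v,\psi-\Pi\psi\rangle+\langle v_h-v,N_h\Pi\psi-N\psi\rangle-(v_h-v,\Delta N\psi)_{\Omega_2}.
$$

The first term is $O(h\eta)$ by Lemma 6(b). The second is $O(h\eta)$ by Lemma 3(c) with $s=1$. The third is $O(\|v_h-v\|_{0,\Omega_2})$. ∎

*Proof of (12).* Galerkin orthogonality, the Aubin–Nitsche argument and (2) give

$$
\|y-y_h\|_*+\|z-\Pi z\|_*+\|u_0-u_{0,h}\|_{0,\Omega}+\|u_0-Qu_{0,h}\|_{0,\Omega_2}+\|w-w_h\|_{0,\Omega_2}\lesssim h^{k+1}.
$$

Apply Lemma 7(a) to $(y,y_h)$, and then Lemma 7(b) to $b$ and $Qu_{0,h}+T_hy_h-w_h$. This gives $\|b_h-b\|_*\lesssim h^{k+1}$.

Next apply Lemma 7(a) to $(z,\Pi z)$, and then Lemma 7(b) to $(I-T)z$ and $(I-T_h)\Pi z$, using (23) for $z-\Pi z$. This gives $\|S_h\Pi z-Sz\|_*\lesssim h^{k+1}$. The residual $d_h=S_h\Pi z-b_h$ therefore satisfies

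$$
\|d_h\|_*+h|d_h|\lesssim h^{k+1}.\tag{24}
$$

We claim that $\|z-z_h\|_*\lesssim h^{k+1}$. Every $\psi\in H^2(\Omega_2)$ splits boundedly into a function of $H^2(\Omega_2)\cap H_0^1(\Omega_2)$ and a harmonic function. It suffices to treat each kind with $\|\psi\|_{2,\Omega_2}\le1$.

If $\psi$ vanishes on $\Gamma$, then (22) gives

$$
|\langle z-z_h,\psi\rangle|=|\langle z-z_h,\psi-I_h\psi\rangle|\lesssim h^{k+1}.
$$

If $\psi$ is harmonic, then $\langle z_h,\psi\rangle=\langle\hat z_h,\psi\rangle$, and (21) gives

$$
\langle z-z_h,\psi\rangle=\langle z-\Pi z,\psi\rangle+\langle r_n(S_h)\Pi z,\Pi\psi\rangle+\langle d_h,p_n(S_h)\Pi\psi\rangle .
$$

The first term is $O(h^{k+1})$. The second is bounded in modulus by

$$
|\Theta_h\Pi z|\,|\Theta_h\Pi\psi|+e^{-n/8}|z|\,|\psi|\lesssim h^{k+1},
$$

where we used (19) with $s=k$ and with $s=1$. For the third, (20) with $s=1$ gives $|p_n(S_h)\Pi\psi-S^{-1}\psi|\lesssim h$. Since $S^{-1}\psi$ is bounded in $Y_1$, this term is $O(\|d_h\|_*+h|d_h|)$. The claim follows from (24).

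Thus $\|\xi-\xi_h\|_*\lesssim h^{k+1}$. Lemma 7(a), applied to $(\xi,\xi_h)$, now gives

$$
\beta\|u-u_h\|_{0,\Omega_1}+\beta\,|c-c_h|\lesssim h^{k+1}.
$$

By (23), $\|z-z_h\|_{0,\Omega_2}\lesssim h^{k+1}$. Comparing Lemma 2 with Step 4, we conclude that

$$
\|u-u_{2,h}\|_{0,\Omega_2}\lesssim(\beta^{-1}+\beta_2^{-1})\,h^{k+1}.
$$

This proves (12) and completes the proof of Theorem 2. ∎

## 7. Conclusions

For multilinear elements on a uniformly meshed square or cube, the condition $\beta_2>\beta$ for uniform stability can be relaxed to $\beta_2>5\beta/21$. Below this value, the FD-DLM system can be singular on arbitrarily fine meshes.

Accurate approximation does not require solving that system. For smooth interfaces, a polynomial filter and a sparse correction on the immersed mesh give optimal order for every degree, uniformly in the contrast and in the mesh ratio. The cost is a logarithmic number of solves with standard Laplace and mass matrices.

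The analysis does not cover variable coefficients, quadrature errors or approximate geometry. For nonsmooth interfaces it gives only order $1/2$. We have not carried out numerical experiments, and the constants in the filter have not been optimized.

## Appendix A. Proofs of the lemmas in Section 4

### Proof of Lemma 3

Let $\ell_i$ be the Lagrange polynomials of the points $\mathbf a_i$, and put $\Phi_i(\mathbf x)=\mathbf x+t(\mathbf x)\mathbf a_i$. The distance function is $1$-Lipschitz and $\mathbf a_i$ has length at most $1/2$. Hence $\Phi_i$ is a bi-Lipschitz map of $\overline\Omega_2$ into itself that fixes $\Gamma$ pointwise. It is smooth on the closed collar, with Jacobian $1+\mathbf a_i\cdot\nabla t\ge1/2$.

For smooth $g$ we can write $D_j(g|_\Gamma)=\sum_{|\gamma|\le j}d_{j\gamma}\,(\partial^\gamma g)|_\Gamma$, with smooth coefficients $d_{j\gamma}$. Since $(\mathbf p-\mathbf x)/t=\mathbf n(\mathbf p)$, formula (9) becomes

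$$
Nv=(1-\chi)v+\chi\sum_ic_i\,(v\circ\Phi_i),\qquad
c_i(\mathbf x)=\sum_{j=0}^k\sum_{|\gamma|\le j}\frac{t^{j-|\gamma|}}{j!}\,d_{j\gamma}(\mathbf p)\,(\partial^\gamma\ell_i)(\mathbf n(\mathbf p)).\tag{25}
$$

No negative power of $t$ occurs, so the $c_i$ are smooth up to $\Gamma$. By (8), $D_j1=0$ for $j\ge1$, and hence $\sum_ic_i=1$. Part (a) follows from (25) and the chain rule.

For (b), first let $v$ be smooth, and let $\tau$ be its Taylor polynomial of degree $k$ at $\mathbf p$. Then $\pi_{\mathbf x}\tau=\tau$, and $v-\tau=O(t^{k+1})$ at the points $\Phi_i(\mathbf x)$. Since the $c_i$ are bounded and $D_j$ has order at most $k$,

$$
Nv(\mathbf x)=\sum_{j=0}^k\frac{t^j}{j!}\,D_j(v|_\Gamma)(\mathbf p)+O(t^{k+1}).
$$

The smooth function $Nv$ therefore satisfies $\partial_t^jNv=D_j(v|_\Gamma)$ on $\Gamma$ for $j\le k$. Thus $\partial_{\mathbf n}Nv=0$, and (8) gives $\partial_t^j\Delta Nv=0$ on $\Gamma$ for $0\le j\le k-2$.

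By density and (a), $\partial_{\mathbf n}Nv=0$ and $\Delta Nv\in H_0^{s-1}(\Omega_2)$ for every $v\in Z_s$. Consequently $ENv$ is the image under $G$ of the zero extension of $-\Delta Nv$, which belongs to $H^{s-1}(\Omega)$. This proves (b).

For (c), let $K$ be a closed immersed cell. Let $\widetilde K$ be the union of the cells that meet $K$ or some $\Phi_i(K)$. The mesh is quasi-uniform and the $\Phi_i$ are bi-Lipschitz. Hence each $\widetilde K$ contains boundedly many cells, and each cell lies in boundedly many sets $\widetilde K$. Scaling and (25) give

$$
|I_hNg|_{1,K}\lesssim h_{\Omega_2}^{d/2}\|g\|_{W^{1,\infty}(\widetilde K)},\qquad
|I_hNg|_{1,K}\lesssim h_{\Omega_2}^{d/2-1}\|g\|_{L^\infty(\widetilde K)},
$$

for Lipschitz and for continuous $g$, respectively.

Apply the first bound to a function $g_h\in V_{2,h}$ of zero mean. The inverse and Poincaré inequalities give $|N_hg_h|\lesssim|g_h|$. The second bound and (3) give $|I_hN(I_hv-v)|\lesssim h^s\|v\|_{Z_s}$. Part (c) now follows from (a), (3) and

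$$
N_hv_h-Nv=N_h(v_h-I_hv)+I_hN(I_hv-v)+(I_h-I)Nv .\qquad∎
$$

### Proof of Lemma 4

Let $\nu=R\sin\theta$ and

$$
\varphi=\frac{\sin m\theta}{m\sin\theta}=\frac1m\sum_{|j|\le(m-1)/2}\cos2j\theta .
$$

Then $|\varphi|\le1$, so $q=1-\varphi^2\in[0,1]$. The inequality $|\sin j\theta|\le|j|\,|\sin\theta|$ gives $1-\varphi\le(m^2/6)\sin^2\theta$, and therefore $q\le m^2\nu^2/(3R^2)$. If $|\nu|\ge\omega$, then $|\varphi|\le R/(m\omega)\le1/2$, so $q\ge3/4$.

The number $r_n(\nu)$ is the probability that a binomial variable with parameters $n$ and $q(\nu)$ is at most $n/2$. Hence $0\le r_n\le1$. When $q\ge3/4$, Hoeffding's inequality gives $r_n\le e^{-n/8}$. Markov's inequality gives $1-r_n\le2q$, and so

$$
|p_n(\nu)|\le\min\Big\{\frac1{|\nu|},\frac{2m^2|\nu|}{3R^2}\Big\}\le\frac mR\le\frac2\omega+2\le\frac3\omega .\qquad∎
$$
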